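\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eab}{E^{\mathrm{add}}_{\mathrm{blind}}}
\newcommand{\Eai}{E^{\mathrm{add}}_{\mathrm{informed}}}
\newcommand{\Esb}{E^{\mathrm{stack}}_{\mathrm{blind}}}
\newcommand{\Esi}{E^{\mathrm{stack}}_{\mathrm{informed}}}
\newcommand{\aslog}{\asymp_{\log}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

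\title{The Price of Independent Training:\\
Optimal Scaling Laws for Random Feature Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of $K$ models with $N$ parameters each can be trained without
communication. How much accuracy must it give up relative to one model with
$M=KN$ parameters? Existing answers for random feature models concern averages
of ridge regressors. We answer the question for all training algorithms and all
ways of combining the members' outputs. First, for arbitrary feature
distributions, we give an exact formula for the lowest risk of a sum of
independently trained members. Next, for Gaussian features, we prove that a sum
of ``blind'' members, which see only their own features and the labels, does no
better, up to a constant factor, than learning the top $O(N+\log K)$ kernel
modes and taking $O(\log K)$ accelerated gradient steps on the others. We also
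prove lower bounds for stacking. Under source and capacity conditions with
exponents $r$ and $\alpha$, explicit ensembles match all of these bounds in the
width-bottlenecked regime. The optimal risk of a blind sum is of order
$N^{-2\alpha r}(\log K)^{-4r}+N^{-\alpha}K^{-1}$, so the known exponent of ridge
averaging is optimal among blind sums for $r\le1$ and can be improved for $r>1$.
With optimal stacking and full knowledge of the kernel and target, the risk
exceeds that of the single model by the factor
$\min(N,K)^{(\alpha-1)\min(2r,1)}$, up to logarithms.
\end{abstract}

\section{Introduction}

Ensembles are attractive because their members can be trained separately
\citep{lakshminarayanan2017}. At equal total size, however, they often do no
better than one large network \citep{abe2022}. A practitioner who wants to train
in parallel therefore needs to know how large the loss in accuracy is, and
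whether a better method would avoid it.

Random feature models \citep{rahimi2007} make this question precise.
\citet{ruben2025} used deterministic equivalents to show that a uniform average
of $K$ ridge regressors of width $N$ never improves on a tuned ridge regressor of
width $M=KN$. When every member is overparameterized the difference is small
\citep{ruben2025,dern2025}. When width is the bottleneck, it changes the scaling
law. For $N\asymp M^\ell$, $K\asymp M^{1-\ell}$, capacity exponent $\alpha$ and
source exponent $r$, \citet{ruben2025} derived a risk of order
$M^{-s_{\rm ridge}}$, where
\begin{equation}\label{eq:ridge}
s_{\rm ridge}=\min\bigl\{2\alpha\ell\min(r,1),\;
1-\ell+\alpha\ell\min(2r,1)\bigr\}.
\end{equation}

Equation~\ref{eq:ridge} describes one method. Members could instead use other
losses, stop early, correct their own bias, or specialize on different data. Their
outputs could be combined with signed weights or by a learned second stage, as in
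stacking \citep{wolpert1992,breiman1996}. A risk formula for ridge regression
cannot tell us whether the loss in eq.~\ref{eq:ridge} comes from the method or
from independent training itself.

In this work we optimize over all of these choices. The answer depends on whether
the members know the limiting kernel, and on whether their outputs are added or
stacked. We find the exact optimal risk of a sum of independently trained
members, for any feature distribution (Theorem~\ref{thm:exact}). Our central
lower bound shows that members who see only their own features and the labels are
much more limited, whatever algorithm they run (Theorem~\ref{thm:blind}). We then
bound what stacking can add (Theorem~\ref{thm:stack}). These results hold at
finite size and for every spectrum and target. With matching constructions, they
determine the optimal scaling law in all four cases (Theorem~\ref{thm:laws}).

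\section{Preliminaries}

\subsection{Random Features and Independent Training}

We regard functions as vectors in $\cH=L^2(\mu_x)$, where $\mu_x$ is the input
distribution, and write $\top$ for adjoints. The target is $f\in\cH$, and the
excess test error of a predictor $\hat f$ is $\|f-\hat f\|^2$.

\paragraph{Independently trained members.}
Member $k\in\{1,\dots,K\}$ has $N$ random features, which are the columns of an
operator $\Psi^k:\R^N\to\cH$. The $\Psi^k$ are independent. A shared random
variable $\omega$, independent of the features, holds the training data and all
random seeds. Member $k$ outputs
\begin{equation}
\hat f^k=\Psi^ka^k,\qquad a^k=a^k(\Psi^k,\omega)\in\R^N .
\end{equation}
The training rules $a^k$ are arbitrary measurable maps and may differ between
members.

\paragraph{The Gaussian model.}
Except in Theorem~\ref{thm:exact}, we use the Gaussian model of
\citet{simon2023} and \citet{ruben2025}. The limiting kernel has summable
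eigenvalues $\eta_1\ge\eta_2\ge\dots>0$ and orthonormal eigenfunctions $\phi_t$.
We restrict $\cH$ to their closed span, and write $f=\sum_tf_t\phi_t$ and
$\Lambda=\diag(\eta_t)$. The features are
\[
\Psi^k=\Lambda^{1/2}Z^k,
\]
where $Z^k$ has $N$ columns, one row per mode, and independent standard Gaussian
entries. We say that the \emph{data are Gaussian} if the $\phi_t(x)$ are
independent standard Gaussians and the labels carry independent noise with law
$\mathcal N(0,\sigma_\epsilon^2)$, as in those works.

\paragraph{Informed and blind rules.}
We call a general rule \emph{informed}, since it may use $f$, $\Lambda$ and the
coordinates of its features in the eigenbasis. A rule is \emph{blind} if the
conditional law of $a^k$ given $\Psi^k$ depends only on
\begin{equation}
G^k=\Psi^{k\top}\Psi^k,\qquad b^k=\Psi^{k\top}f .
\end{equation}
With Gaussian data, \emph{every algorithm whose input is the member's own feature
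matrix, the labels and random seeds is blind}, at every sample size $P$. Indeed,
given $\Psi^k$, the feature--label pairs are i.i.d.\ centered Gaussian vectors
whose covariance has blocks $G^k$, $b^k$ and $\|f\|^2+\sigma_\epsilon^2$. This
covers any loss, penalty or optimizer, together with cross-validation, bagging
and data splitting. For any input distribution, a rule that uses only the
population square loss $a\mapsto\|f-\Psi^ka\|^2$ is also blind. A blind rule may
be tuned using the sequences $(\eta_t)$ and $(f_t)$.

\paragraph{Test risk.}
The \emph{additive} risk and the \emph{stacked} risk of an ensemble are
\begin{equation}
\E\Bigl\|f-\sum_k\hat f^k\Bigr\|^2
\qquad\text{and}\qquad
\E\min_{c\in\R^K}\Bigl\|f-\sum_kc_k\hat f^k\Bigr\|^2 .
\end{equation}
Fixed weights, such as $1/K$, are absorbed into $a^k$. With Gaussian data, the
stacked risk is also the lowest risk of \emph{any} function of the outputs
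$\hat f^1(x),\dots,\hat f^K(x)$, such as a median or a trained network. This is
because these outputs and $f(x)$ are jointly Gaussian at a fresh input $x$, so the
best predictor is linear.

We write $\Eab$, $\Esb$, $\Eai$ and $\Esi$ for the infima of the two risks over
the two classes of rules. Our lower bounds on them hold for every sample size and
noise level. Our upper bounds use population quantities, and so describe the
width-bottlenecked limit $P=\infty$.

\subsection{Two Measures of Task Difficulty}

Our bounds are expressed through
\begin{equation}
\cR(\kappa)=\sum_tf_t^2\frac{\kappa}{\kappa+\eta_t},
\qquad
\cK(n,d)=\min_{\deg p\le d,\ p(0)=1}\ \sum_{t>n}f_t^2\,p(\eta_t)^2 .
\end{equation}
The first equals $\min_w\|f-\Lambda^{1/2}w\|^2+\kappa\|w\|^2$, and is
$\kappa\,\mathrm{tf}_1(\kappa)$ in the notation of \citet{ruben2025}. For the
second, start with the top $n$ modes of $f$ learned exactly and run $d$ steps of
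kernel gradient descent with infinite data. Then $\cK(n,d)$ is the lowest error
over the Krylov space of these steps.

The letters $c,C$ denote positive constants that may change between occurrences.
They are universal in Sections~\ref{sec:blind} and~\ref{sec:stack} and in the
corresponding proofs. Under power-law assumptions they may depend on
$\alpha,r,\ell$ and on the constants in those assumptions. We use $\lesssim$ and
$\asymp$ for comparisons up to constants, and $\aslog$ for comparisons up to
powers of $\log M$.

\section{The Exact Optimal Risk of Independent Training}

We begin with informed sums, for which the optimum has a closed form. Let $\Pi^k$
be the orthogonal projection onto the span of member $k$'s features, and define
\begin{equation}
\bar\Pi^k=\E\,\Pi^k,\qquad \Omega^k=\bar\Pi^k(I-\bar\Pi^k)^{-1}.
\end{equation}

\begin{theorem}[Exact optimal risk]\label{thm:exact}
Let the members have arbitrary finite widths and arbitrary feature distributions,
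independent across members, with each $I-\bar\Pi^k$ invertible. Then
\begin{equation}\label{eq:exact}
\Eai=\Bigl\langle f,\Bigl(I+\sum_{k=1}^K\Omega^k\Bigr)^{-1}f\Bigr\rangle .
\end{equation}
The optimum is attained by
$\hat f^k=\Pi^k(I+\Omega^k)(I+\sum_j\Omega^j)^{-1}f$.
\end{theorem}

The proof, in Appendix~\ref{app:exact}, uses the stationarity principle for
quadratic team decision problems due to \citet{radner1962}.

\begin{remark}
When the members have the same feature distribution, the optimal rule is the same
for all of them. \citet{ruben2025} ask whether functional specialization can make
an ensemble outperform a single model. For additive ensembles,
eq.~\ref{eq:exact} bounds what any assignment of datasets or subtasks can achieve,
and the bound is met with no specialization.
\end{remark}

\begin{remark}
Each optimal member performs least squares on a filtered target in which the
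weak modes are amplified relative to the strong ones. If $\mu_x$ and the feature
laws are known, $f$ may be replaced by any estimate $\tilde f(\omega)$. By
eq.~\ref{eq:exact} and the triangle inequality, the resulting risk is at most
$4\Eai+6\,\E\|\tilde f-f\|^2$.
\end{remark}

\section{No Free Lunch From Any Blind Training Rule}\label{sec:blind}

The filter in Theorem~\ref{thm:exact} depends on parts of the spectrum far below
those that one member can resolve. A blind member might still hope to apply it on
average, leaving the ensemble to remove the added noise. Our central result
limits how far this can go.

\begin{theorem}[Blind ensembles]\label{thm:blind}
There is a universal constant $C$ such that, for every spectrum and target, all
$N,K,d\ge1$ and all $n\ge C(N+d)$,
\begin{equation}
\Eab\ \ge\ \frac{\cK(n,d)}{1+2K\bigl(C(N+d)/n\bigr)^d}.
\end{equation}
In particular, $\Eab\ge\frac12\cK(n,d)$ for $d=\lceil\log_2(2K)\rceil$ and
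$n=\lceil2C(N+d)\rceil$.
\end{theorem}

\begin{remark}
The bound holds for each task separately, rather than only for a worst-case task.
Doubling the ensemble relaxes it by one gradient step and a constant number of
modes.
\end{remark}

\begin{remark}
The proof, in Appendix~\ref{app:blind}, rests on a symmetry. A blind member cannot
detect a rotation of its features that fixes $f$. Let $h$ lie in the modes beyond
$n$ and be orthogonal to $\Lambda f,\dots,\Lambda^df$. We can then integrate by
parts along such rotations $d$ times, and each time the member's mean correlation
with $h$ loses a factor of order $\sqrt{(N+d)/n}$. The ensemble can recover the
part of $f$ along $h$ only at a variance cost that is exponential in $d$.
\end{remark}

\section{No Free Lunch From Stacking}\label{sec:stack}

Stacking weights may depend on all the features, so they can cancel the members'
fluctuations as well as average them. The next theorem shows that this
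cancellation is confined to roughly $N+K$ modes.

\begin{theorem}[Stacked ensembles]\label{thm:stack}
There are universal constants $c,C$ with the following property. Put $W=N+K$,
$J=\lceil CW\log^2W\rceil$ and $\tau=J\eta_{2J+2}$. For every spectrum and target,
\begin{equation}\label{eq:stackinf}
\Esi\ \ge\ c\,\cR(\tau/M).
\end{equation}
Moreover, for all $d\ge1$ and $n\ge CdN^{1+2/d}$,
\begin{equation}\label{eq:stackblind}
\Esb\ \ge\ \frac{c\,\cK(n,d)}{1+K\eta_n/\tau}.
\end{equation}
\end{theorem}

\begin{remark}
The proof, in Appendix~\ref{app:stack}, shows that independence imposes an
implicit ridge penalty on the second stage. If the members are normalized so that
$\|a^k\|=1$, then with probability at least $3/4$ every weight vector $c$ incurs
error at least $\tau\|c\|^2/8$, however the members were trained.
\end{remark}

\section{Optimal Scaling Laws and Near-Optimality Conditions}

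We now impose source and capacity conditions, and scale the ensemble with the
growth exponent $\ell$ of \citet{ruben2025}:
\begin{equation}\label{eq:power}
\eta_t=t^{-\alpha},\qquad f_t^2\asymp t^{-1-2\alpha r},\qquad
N\asymp M^\ell,\qquad K\asymp M^{1-\ell}.
\end{equation}
Here $\alpha>1$, $r>0$ and $0<\ell<1$ are fixed, and $M=KN\to\infty$. Put
$\rho=\min(2r,1)$. Summation gives $\cR(\kappa)\asymp\kappa^\rho$ as $\kappa\to0$,
with an extra factor $\log(1/\kappa)$ when $r=1/2$. The best single model with $M$
features has risk of order $\cR(M^{-\alpha})$ (Lemma~\ref{lem:omega} with $K=1$).

\subsection{Scaling Laws for Arbitrary Training Rules}

\begin{theorem}[Optimal scaling laws]\label{thm:laws}
Under eq.~\ref{eq:power}, with $W=N+K$,
\begin{align}
\Eab&\asymp N^{-2\alpha r}(\log K)^{-4r}+N^{1-\alpha}/M,\label{eq:law1}\\
\Esb&\aslog N^{-2\alpha r}(N/W)^{\alpha\rho}+W^{1-\alpha}/M,\label{eq:law2}\\
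\Eai&\asymp\cR\bigl(N^{1-\alpha}/M\bigr),\label{eq:law3}\\
\Esi&\aslog\cR\bigl(W^{1-\alpha}/M\bigr).\label{eq:law4}
\end{align}
If we assume only $\eta_t\asymp t^{-\alpha}$, all four relations hold up to
factors $M^{o(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:laws}, and Table~\ref{tab:exp} lists the
exponents.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Additive & Stacked\\
\midrule
Blind & $\min\{2\alpha r\ell,\ 1+(\alpha-1)\ell\}$
      & $\min\{2\alpha r\ell+\alpha\rho(\bar\ell-\ell),\ 1+(\alpha-1)\bar\ell\}$\\[2pt]
Informed & $\rho\,(1+(\alpha-1)\ell)$ & $\rho\,(1+(\alpha-1)\bar\ell)$\\
\bottomrule
\end{tabular}
\caption{The optimal risk is $M^{-s+o(1)}$ with $s$ as shown. Here
$\rho=\min(2r,1)$ and $\bar\ell=\max(\ell,1-\ell)$. A single model has
$s=\alpha\rho$.}\label{tab:exp}
\end{table}

\begin{remark}
For $r\le1$ the blind additive exponent equals $s_{\rm ridge}$. Thus no blind
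algorithm with fixed weights can improve on eq.~\ref{eq:ridge}. For $r>1$ and
$\ell<1/(1+\alpha)$ the optimal exponent is strictly larger, so the saturation at
$r=1$ is a property of ridge regression.
\end{remark}

\begin{remark}
For difficult tasks ($r<1/2$), each law can be read as the width of a single
model with the same risk. The best blind sum has effective width
$N(\log K)^{2/\alpha}$, and the best informed sum has effective width
$NK^{1/\alpha}$. The best blind stack has effective width $N+K$, up to
logarithms. It therefore does essentially no better than the better of one member
alone and one model of the size of the second stage.
\end{remark}

\subsection{When Is Independent Training Nearly Optimal?}

Comparing eq.~\ref{eq:law4} with the single model gives the cost of independence
itself.

\begin{corollary}[The price of independent training]\label{cor:price}
Under eq.~\ref{eq:power}, the lowest risk over all independent training rules and
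all stacking weights, divided by the lowest risk of a single model with $M$
features, is
\[
\aslog\ \min(N,K)^{(\alpha-1)\min(2r,1)} .
\]
\end{corollary}

The price is polynomial in $M$ for every $0<\ell<1$. Its exponent is small when
$\alpha$ is close to $1$, but blind ensembles may pay much more. A blind sum
attains the informed additive exponent if and only if
\begin{equation}
r>\tfrac12\qquad\text{and}\qquad \ell\ge\ell^*=\frac1{1+\alpha(2r-1)} .
\end{equation}
For $r\le1$, this is the near-optimality condition that \citet{ruben2025} found
for ridge regression, and we now see that it is necessary for every blind
algorithm. Informed sums need no such condition, since they always retain at
least a fraction $1/\alpha$ of the single-model exponent. As an illustration, take
$\ell=1/2$ and the values $\alpha\approx1.33$, $r<1/2$ that \citet{ruben2025}
measured on CIFAR-10. In the Gaussian model with these parameters, the best blind
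ensemble retains $50\%$ of the single-model exponent even with stacking, while the
best informed sum retains about $88\%$.

\section{Discussion}

Previous analyses of random feature and sketched ensembles compute the risk of
specified estimators \citep{lejeune2020,patil2024,dern2025,ruben2025}, including
members of unequal size \citep{ruben2023}. The sharp scaling laws for single
random feature models and teacher--student pairs likewise concern ridge regression
\citep{defilippis2024,wu2026}. To our knowledge, Theorem~\ref{thm:laws} gives the
first ensemble scaling laws that are optimal over all training rules. It does not
rely on deterministic equivalents, and it proves the lower bounds for the actual
expected risk.

Our results also relate to sketching. Expected random projections are studied by
\citet{derezinski2020} and \citet{derezinski2022}, and Lemma~\ref{lem:omega} is an
estimate of that kind. \citet{sridhar2020} and \citet{bartan2022} prove lower
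bounds for general estimators when the samples, rather than the features, are
sketched. \citet{liu2026} reduce the bias of sketched ridge regression when the
sketch size exceeds the dimension. Theorem~\ref{thm:blind} limits bias reduction
in the opposite regime, where each member resolves only a small part of the
spectrum. The construction behind eq.~\ref{eq:law1} borrows an idea from
\citet{kong2018}, who combine unbiased estimates of covariance powers with
polynomial approximation to estimate the unexplained variance of a regression.
They also prove minimax lower bounds for that scalar problem.

Our work has several limitations. Only Theorem~\ref{thm:exact} is free of the
Gaussian assumption on the features. The matching upper bounds are for
$P=\infty$, and the two stacking laws are sharp only up to logarithms. The scaling
laws do not cover boosting, in which members see each other's residuals, or gates
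that read the raw input, or feature learning. Corollary~\ref{cor:price} shows that
an ensemble needs some ingredient beyond independent training and stacking to
match the exponent of a single model.

\section{Conclusion}

We determined how well independently trained Gaussian random feature ensembles can
perform under a parameter budget. Their loss relative to one large model has two
sources. Independence costs a factor $\min(N,K)^{(\alpha-1)\min(2r,1)}$, which no
training rule or stacking weights can remove. Blindness to the kernel imposes a
further polynomial cost on difficult tasks. A better blind algorithm cannot remove
this second cost, but training the members on a suitably filtered target can.

\begin{thebibliography}{99}

\bibitem[Abe et~al.(2022)]{abe2022}
Abe, T., Buchanan, E.~K., Pleiss, G., Zemel, R., and Cunningham, J.~P.
Deep ensembles work, but are they necessary? arXiv:2202.06985, 2022.

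\bibitem[Bartan and Pilanci(2022)]{bartan2022}
Bartan, B. and Pilanci, M. Distributed sketching for randomized optimization:
Exact characterization, concentration and lower bounds. arXiv:2203.09755, 2022.

\bibitem[Breiman(1996)]{breiman1996}
Breiman, L. Stacked regressions. \emph{Machine Learning}, 24:49--64, 1996.

\bibitem[Defilippis et~al.(2024)]{defilippis2024}
Defilippis, L., Loureiro, B., and Misiakiewicz, T. Dimension-free deterministic
equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.

\bibitem[Derezi\'nski et~al.(2020)]{derezinski2020}
Derezi\'nski, M., Liang, F., Liao, Z., and Mahoney, M.~W. Precise expressions for
random projections: Low-rank approximation and randomized Newton.
\emph{NeurIPS}, 2020.

\bibitem[Derezi\'nski and Rebrova(2022)]{derezinski2022}
Derezi\'nski, M. and Rebrova, E. Sharp analysis of sketch-and-project methods via a
connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

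\bibitem[Dern et~al.(2025)]{dern2025}
Dern, N., Cunningham, J.~P., and Pleiss, G. Theoretical limitations of ensembles in
the age of overparameterization. \emph{ICML}, 2025. arXiv:2410.16201.

\bibitem[Halko et~al.(2011)]{halko2011}
Halko, N., Martinsson, P.-G., and Tropp, J.~A. Finding structure with randomness.
\emph{SIAM Review}, 53:217--288, 2011.

\bibitem[Kong and Valiant(2018)]{kong2018}
Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime.
arXiv:1805.01626, 2018.

\bibitem[Lakshminarayanan et~al.(2017)]{lakshminarayanan2017}
Lakshminarayanan, B., Pritzel, A., and Blundell, C. Simple and scalable predictive
uncertainty estimation using deep ensembles. \emph{NeurIPS}, 2017.

\bibitem[LeJeune et~al.(2020)]{lejeune2020}
LeJeune, D., Javadi, H., and Baraniuk, R.~G. The implicit regularization of ordinary
least squares ensembles. \emph{AISTATS}, 2020.

\bibitem[Liu and Sch\"afer(2026)]{liu2026}
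Liu, Y. and Sch\"afer, F. Debiasing sketched ridge regression: A functional
estimation perspective. arXiv:2611.41765, 2026.

\bibitem[Patil and LeJeune(2024)]{patil2024}
Patil, P. and LeJeune, D. Asymptotically free sketched ridge ensembles: Risks,
cross-validation, and tuning. \emph{ICLR}, 2024.

\bibitem[Radner(1962)]{radner1962}
Radner, R. Team decision problems. \emph{Annals of Mathematical Statistics},
33:857--881, 1962.

\bibitem[Rahimi and Recht(2007)]{rahimi2007}
Rahimi, A. and Recht, B. Random features for large-scale kernel machines.
\emph{NeurIPS}, 2007.

\bibitem[Ruben and Pehlevan(2023)]{ruben2023}
Ruben, B.~S. and Pehlevan, C. Learning curves for heterogeneous feature-subsampled
ridge ensembles. arXiv:2307.03176, 2023.

\bibitem[Ruben et~al.(2025)]{ruben2025}
Ruben, B.~S., Tong, W.~L., Chaudhry, H.~T., and Pehlevan, C. No free lunch from
random feature ensembles: Scaling laws and near-optimality conditions.
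\emph{ICML}, 2025. arXiv:2412.05418.

\bibitem[Simon et~al.(2023)]{simon2023}
Simon, J.~B., Karkada, D., Ghosh, N., and Belkin, M. More is better in modern machine
learning. arXiv:2311.14646, 2023.

\bibitem[Sridhar et~al.(2020)]{sridhar2020}
Sridhar, S., Pilanci, M., and \"Ozg\"ur, A. Lower bounds and a near-optimal shrinkage
estimator for least squares using random projections. arXiv:2006.08160, 2020.

\bibitem[Szeg\H{o}(1975)]{szego1975}
Szeg\H{o}, G. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical
Society, 1975.

\bibitem[Tropp(2016)]{tropp2016}
Tropp, J.~A. The expected norm of a sum of independent random matrices: An elementary
approach. In \emph{High Dimensional Probability VII}, 2016.

\bibitem[Vershynin(2012)]{vershynin2012}
Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In
\emph{Compressed Sensing}, Cambridge University Press, 2012.

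\bibitem[Wolpert(1992)]{wolpert1992}
Wolpert, D.~H. Stacked generalization. \emph{Neural Networks}, 5:241--259, 1992.

\bibitem[Wu et~al.(2026)]{wu2026}
Wu, D., Chen, L., Misiakiewicz, T., and Mondelli, M. Improved scaling laws via
weak-to-strong generalization in random feature ridge regression.
arXiv:2603.05691, 2026.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Standard Estimates}

We use the following facts. The first two can be found in \citet{halko2011} and
\citet{vershynin2012}, and the third is from \citet{tropp2016}. The matrix $Z$ has
independent standard Gaussian entries, and $u\ge0$.

\begin{enumerate}
\item[(F1)] If $\Gamma\succeq0$ has finite trace and $Z$ has $n$ columns, then
$\|\Gamma^{1/2}Z\|\le\sqrt{\tr\Gamma}+\sqrt{\|\Gamma\|}(\sqrt n+u)$ with
probability at least $1-e^{-u^2/2}$. The infinite-dimensional case follows by
truncation.
\item[(F2)] If $Z$ is $m\times n$ with $m\ge n$, then
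$s_{\min}(Z)\ge\sqrt m-\sqrt n-u$ with probability at least $1-e^{-u^2/2}$. If
$m\ge n+2$, then $\E(Z^\top Z)^{-1}=I/(m-n-1)$.
\item[(F3)] For independent positive semidefinite $m\times m$ matrices $T_k$,
\[
\E\Bigl\|\sum_kT_k\Bigr\|\le2\Bigl\|\sum_k\E T_k\Bigr\|
+C\log(2m)\,\E\max_k\|T_k\|.
\]
\end{enumerate}

For a random vector $g$ we write $\Var(g)=\E\|g-\E g\|^2$. We also write
$(n)_j=n(n-1)\cdots(n-j+1)$. When only one member is under discussion we drop the
index $k$, and we denote row $t$ of $Z$ by $z_t\in\R^N$.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Put $g=(I+\sum_j\Omega^j)^{-1}f$ and $\hat f_*^k=\Pi^k(I+\Omega^k)g$. Since
$I+\Omega^k=(I-\bar\Pi^k)^{-1}$, we have $\E\hat f_*^k=\Omega^kg$. By
independence, the residual $e=f-\sum_k\hat f_*^k$ satisfies
\[
\E[e\mid\Psi^k,\omega]=f-\sum_{j\ne k}\Omega^jg-\hat f_*^k
=(I-\Pi^k)(I+\Omega^k)g .
\]
This vector is orthogonal to the features of member $k$.

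Now take any ensemble with finite risk and fix $\omega$. The $\hat f^k$ are then
independent. For almost every $\omega$ their sum is square integrable, so each of
them is too. The display gives $\E\ip{e}{\hat f^k}=\E\ip{e}{\hat f_*^k}=0$.
Therefore
\[
\E\Bigl\|f-\sum_k\hat f^k\Bigr\|^2
=\E\|e\|^2+\E\Bigl\|\sum_k(\hat f^k-\hat f_*^k)\Bigr\|^2,
\qquad \E\|e\|^2=\E\ip ef=\ip gf .
\]
Averaging over $\omega$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}

For $v\in\cH$ put $y(v)=\Psi^\top v\in\R^N$, so that $\ip{v}{\Psi a}=a^\top y(v)$.
Call $v$ a \emph{tail vector} if it is supported on the modes $t>n$. Let $f_{>n}$
be the tail part of $f$, and let $h$ be its component orthogonal to
$\Lambda f_{>n},\dots,\Lambda^df_{>n}$. Then $h$ is a tail vector and
\begin{equation}\label{eq:h}
\ip hf=\|h\|^2=\cK(n,d),\qquad \ip{\Lambda^jh}{f}=0\quad(1\le j\le d).
\end{equation}

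\subsection{Integration by Parts Along Rotations}

Fix disjoint pairs of modes in $\{1,\dots,n\}$, indexed by $i$. In the plane of
pair $i$, choose a unit vector $e_i$ orthogonal to $f$. Define
\begin{gather*}
\sigma_i=\ip{e_i}{\Lambda e_i},\qquad \xi_i=\sigma_i^{-1/2}y(e_i),\\
A_i=\sigma_i^{-1}\bigl(y(e_i)\,y(\Lambda^{-1}e_i)^\top-I\bigr),\qquad
B_i=I-\xi_i\xi_i^\top,\qquad X_i(x)=xA_i+B_i .
\end{gather*}
The matrices $A_i,B_i$ have mean zero and depend only on the two rows of $Z$ in
pair $i$. Let $\mathcal F_i$ be the $\sigma$-field generated by $G$, $b$ and the
rows of all the other pairs.

\begin{lemma}\label{lem:rot}
Let $w$ be a tail vector with $\ip{\Lambda w}{f}=0$. Then
\begin{align}
\E[y(w)\mid\mathcal F_i]
&=\E[A_iy(\Lambda w)+B_iy(w)\mid\mathcal F_i],\label{eq:rot1}\\
\E[y(w)y(h)^\top\mid\mathcal F_i]
&=\E\bigl[(A_iy(\Lambda w)+B_iy(w))\,y(h)^\top
+\ip{\Lambda w}{h}\,\xi_i\xi_i^\top\bigm|\mathcal F_i\bigr].\label{eq:rot2}
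\end{align}
\end{lemma}

\begin{proof}
Both sides are continuous linear maps of $w$ into $L^2$. Finitely supported
vectors are dense among the tail vectors satisfying the constraint, so we may
assume that $w$ has finite support. Write $e=e_i$, $v=\Lambda w$ and
$\Xi=ev^\top-ve^\top$. Since $e$ and $v$ are orthogonal to $f$, the rotations
$\exp(\vartheta\Xi)$ fix $f$. The map $\Psi\mapsto\exp(\vartheta\Xi)\Psi$
therefore preserves $G$ and $b$. It also preserves the rows of the other pairs.

Only finitely many rows of $\Psi$ move. Condition on the others. The moving rows
$Y$ have density proportional to $\exp(-\frac12\tr Y^\top\Lambda^{-1}Y)$, and
rotations preserve Lebesgue measure. Let $\Phi$ be bounded and
$\mathcal F_i$-measurable, and let $\varphi$ be a polynomial in the moving rows.
Change variables in $\E[\Phi\,\varphi(\exp(\vartheta\Xi)\Psi)]$ and differentiate
at $\vartheta=0$. Because $\Phi$ is invariant, this gives
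\begin{equation}\label{eq:ibp}
\E[\Phi\,\dot\varphi]=\E[\Phi\,\varphi\,\Delta],\qquad
\Delta=\tr(Y^\top\Lambda^{-1}\Xi Y)=y(\Lambda^{-1}e)^\top y(v)-y(e)^\top y(w),
\end{equation}
where the dot denotes the derivative along the rotation. We have
$\dot y(e)=y(v)$ and $\dot y(h)=-\ip vh\,y(e)$. Moreover,
\[
\sigma_i^{-1}\bigl(y(e)\Delta-y(v)\bigr)=A_iy(\Lambda w)+B_iy(w)-y(w).
\]
Taking $\varphi=y(e)$ in eq.~\ref{eq:ibp} now gives eq.~\ref{eq:rot1}, and taking
$\varphi=y(e)y(h)^\top$ gives eq.~\ref{eq:rot2}.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $0\le x\le\eta_n$, $j\ge1$ and $L\ge N+j$. For any $L$ pairs and any signs
$\varepsilon_i$,
\[
\E\Bigl\|\sum_{i=1}^L\varepsilon_iX_i(x)\Bigr\|^{2j}\le\bigl(CL(N+j)\bigr)^j .
\]
\end{lemma}

\begin{proof}
We have $X_i(x)=\xi_i\zeta_i^\top-\E\,\xi_i\zeta_i^\top$, where
$\zeta_i=x\sigma_i^{-1/2}y(\Lambda^{-1}e_i)-\xi_i$. The vector $\xi_i$ is standard
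Gaussian. The coordinates of $\zeta_i$ are independent centered Gaussians with
variance
\[
1-2x/\sigma_i+x^2\ip{e_i}{\Lambda^{-1}e_i}/\sigma_i\le1,
\]
because $x\ip{e_i}{\Lambda^{-1}e_i}\le x/\eta_n\le1$. For unit vectors $v,v'$, the
variables $v^\top X_i(x)v'$ are thus independent, centered and subexponential with
a universal constant. Bernstein's inequality and a union bound over two
$1/4$-nets, each of size at most $9^N$, show that
\[
\Bigl\|\sum_i\varepsilon_iX_i(x)\Bigr\|\le C\bigl(\sqrt{L(N+u)}+N+u\bigr)
\]
with probability at least $1-2e^{-u}$. Integrating this tail proves the lemma.
\end{proof}

\subsection{What a Blind Member Can Learn About \texorpdfstring{$h$}{h}}

Let $Z_0$ consist of the first $2N+2$ rows of $Z$. Take $L=\lfloor n/4\rfloor$
pairs among the modes $2N+3,\dots,n$. For $n\ge C(N+d)$ these pairs fit, and
$L\ge2(N+d)$.

\begin{lemma}\label{lem:small}
There is a random vector $R$, a function of $\Psi$ that is independent of $Z_0$,
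such that
\[
\E[y(h)\mid G,b]=\E[R\mid G,b],\qquad
\E\|R\|^2\le N\eta_n\theta^d\|h\|^2,\qquad \theta=C(N+d)/n .
\]
\end{lemma}

\begin{proof}
For distinct indices $i_1,\dots,i_j$, put
\[
R_{i_1\dots i_j}=\sum_{t>n}h_t\sqrt{\eta_t}\,
X_{i_1}(\eta_t)\cdots X_{i_j}(\eta_t)\,z_t ,
\]
so that $R_\emptyset=y(h)$. Expanding in powers of $\eta_t$ writes this vector as
$\sum_{m\le j}F_m\,y(\Lambda^mh)$, where the matrices $F_m$ are polynomials in the
rows of pairs $i_1,\dots,i_j$. These matrices are $\mathcal F_i$-measurable for
every new index $i$. If $j<d$, then eq.~\ref{eq:h} allows us to apply
eq.~\ref{eq:rot1} to each $w=\Lambda^mh$. Hence $R_{i_1\dots i_j}$ and
$R_{i_1\dots i_ji}$ have the same conditional mean given $(G,b)$. Let $R$ be the
average of $R_{i_1\dots i_d}$ over all $(L)_d$ tuples of distinct indices. The
first claim follows by induction.

For the second claim, fix $x\in[0,\eta_n]$. For a set $\cI$ of $d$ indices, let
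$X_\cI$ be the sum of $X_{i_1}(x)\cdots X_{i_d}(x)$ over all orderings of $\cI$.
If $\cI\ne\cI'$, then $\E\tr X_\cI^\top X_{\cI'}=0$, since some centered $X_i$
appears exactly once in each product. Furthermore, $X_\cI$ is the coefficient of
$\prod_{i\in\cI}\varepsilon_i$ in the Walsh expansion of
$(\sum_i\varepsilon_iX_i(x))^d$. Parseval's identity over uniform signs and
Lemma~\ref{lem:moment} give
\[
\E\Bigl\|\sum_\cI X_\cI\Bigr\|_F^2=\sum_\cI\E\|X_\cI\|_F^2
\le\E\Bigl\|\Bigl(\sum_i\varepsilon_iX_i(x)\Bigr)^d\Bigr\|_F^2
\le N\bigl(CL(N+d)\bigr)^d .
\]
The tail rows $z_t$ are independent of each other and of the $X_i$. Since
$(L)_d\ge(L/2)^d$, we obtain $\E\|R\|^2\le N\theta^d\sum_th_t^2\eta_t$.
\end{proof}

A member can amplify this weak signal by using large coefficients, but it then
pays in variance.

\begin{lemma}\label{lem:var}
For any random $a\in\R^N$ with $\E\|\Psi a\|^2<\infty$,
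\[
\E\|Z_0a\|^2\le2\Var(\Psi a)/\eta_{2N+2}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_0$ project onto the range of $Z_0$. For a unit vector $v$, rotation
invariance gives $\E\|\Pi_0v\|^2=N/(2N+2)\le1/2$. Hence
\[
(\E\,v^\top Z_0a)^2=\bigl(\E\,(\Pi_0v)^\top Z_0a\bigr)^2\le\tfrac12\E\|Z_0a\|^2 .
\]
It follows that $\Var(Z_0a)\ge\frac12\E\|Z_0a\|^2$. Finally,
$\Var(\Psi a)\ge\eta_{2N+2}\Var(Z_0a)$.
\end{proof}

\subsection{Summing Over the Ensemble}

Take a blind ensemble with finite additive risk $E$. Put $\hat f=\sum_k\hat f^k$
and $v_k=\E\Var(\hat f^k\mid\omega)$. The members are independent given $\omega$,
so
\begin{equation}\label{eq:bv}
E\ge\|f-\E\hat f\|^2+\sum_kv_k .
\end{equation}
Consider member $k$, and let $R'$ be any square-integrable vector independent of
its block $Z_0$. By Cauchy--Schwarz, (F2), and Lemma~\ref{lem:var} applied given
$\omega$,
\begin{equation}\label{eq:cs}
\bigl(\E|a^\top R'|\bigr)^2
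\le\E\|Z_0a\|^2\;\E\bigl[R'^\top(Z_0^\top Z_0)^{-1}R'\bigr]
\le\frac{2v_k}{\eta_{2N+2}}\cdot\frac{\E\|R'\|^2}{N+1}.
\end{equation}
In particular, $a^\top y(h)$ and $a^\top R$ are integrable. Because the rule is
blind, $\E[a\mathbf 1_{\|a\|\le u}\mid\Psi]$ is a bounded function of $(G,b)$.
Lemma~\ref{lem:small} and the limit $u\to\infty$ give
$\E\,a^\top y(h)=\E\,a^\top R$. Equation~\ref{eq:cs} now yields
\[
|\E\ip{h}{\hat f^k}|\le\sqrt{2v_k\theta^d}\,\|h\| .
\]
Summing over $k$, and using Cauchy--Schwarz with eq.~\ref{eq:bv}, we find
\[
\ip hf\le\|h\|\Bigl(\|f-\E\hat f\|+\sum_k\sqrt{2v_k\theta^d}\Bigr)
\le\|h\|\sqrt{(1+2K\theta^d)E}.
\]
The theorem follows from eq.~\ref{eq:h}. \qed

\section{Proof of Theorem~\ref{thm:stack}}\label{app:stack}

We may assume that $\|a^k\|=1$. Indeed, normalizing $a^k$, or replacing a zero
vector by a fixed unit vector, does not increase the stacked risk and preserves
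blindness.

\subsection{The Implicit Penalty on Stacking Weights}

\begin{lemma}\label{lem:penalty}
With probability at least $3/4$, we have
$\|f-\sum_kc_k\hat f^k\|^2\ge\tau\|c\|^2/8$ for all $c\in\R^K$.
\end{lemma}

\begin{proof}
Fix $\omega$. Let $\tilde Z^k$ consist of the first $2J+2$ rows of $Z^k$, and put
$\bar w=(f_t/\sqrt{\eta_t})_{t\le2J+2}$. By (F1), the matrix
\[
\Sigma=\sum_k\E(\tilde Z^ka^k)(\tilde Z^ka^k)^\top
\]
has trace at most $CK(2J+2)$. So at least $J+1$ of its eigenvalues are at most
$2CK$. We can therefore choose a nonrandom matrix $U$ with $J$ orthonormal columns
such that $U^\top\bar w=0$ and $\|U^\top\Sigma U\|\le2CK$.

Put $Y^k=U^\top\tilde Z^k$, which is a standard Gaussian $J\times N$ matrix. Let
$H$ be the matrix with independent columns $x_k=Y^ka^k$. For every $c$,
\[
\Bigl\|f-\sum_kc_k\hat f^k\Bigr\|^2
\ge\eta_{2J+2}\Bigl\|\bar w-\sum_kc_k\tilde Z^ka^k\Bigr\|^2
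\ge\eta_{2J+2}\|Hc\|^2 .
\]
It suffices to show that $H^\top H\succeq(J/8)I$ with probability at least $3/4$.
By (F2), all diagonal entries of $H^\top H$ are at least $J/4$, except with
probability at most $Ke^{-J/32}\le1/8$.

We bound the off-diagonal part $O$ by decoupling, as in the treatment of
independent columns by \citet{vershynin2012}. For $\cI\subset\{1,\dots,K\}$, let
$H_\cI$ contain the columns in $\cI$. Averaging over a uniformly random subset
gives $\E\|O\|\le4\max_\cI\E\|H_\cI^\top H_{\cI^c}\|$. By (F1) and (F3),
\[
\E\|H\|^2\le CK+C\log(2J)\,\E\max_k\|Y^k\|^2\le CJ\log(2J).
\]
Now condition on $H_\cI$, and apply (F3) to $T_k=H_\cI^\top x_kx_k^\top H_\cI$ for
$k\notin\cI$. The sum of their means has norm at most $CK\|H_\cI\|^2$. Let
$\Pi_\cI$ project onto the range of $H_\cI$, which has dimension at most $K$. Then
$\|T_k\|\le\|H_\cI\|^2\|\Pi_\cI Y^k\|^2$, and (F1) gives
$\E\max_{k\notin\cI}\|\Pi_\cI Y^k\|^2\le CW$. Consequently,
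\[
\E\|H_\cI^\top H_{\cI^c}\|^2\le CW\log(2K)\cdot J\log(2J).
\]
If the constant in the definition of $J$ is large enough, then
$\E\|O\|\le J/64$. By Markov's inequality, $\|O\|\le J/8$ with probability at
least $7/8$.
\end{proof}

Let $g\in\cH$ be nonzero, and suppose that $\sum_k\E\ip{g}{\hat f^k}^2\le V$. With
probability at least $1/2$, the conclusion of Lemma~\ref{lem:penalty} holds and
$\sum_k\ip{g}{\hat f^k}^2\le4V$. On this event, any weights $c$ with error
$\mathcal E=\|f-\sum_kc_k\hat f^k\|^2$ satisfy
\[
|\ip gf|\le\|g\|\sqrt{\mathcal E}+2\sqrt V\|c\|
\le\sqrt{\mathcal E}\bigl(\|g\|+\sqrt{32V/\tau}\bigr).
\]
The stacked risk is therefore at least
\begin{equation}\label{eq:dual}
\frac1{66}\cdot\frac{\ip gf^2}{\|g\|^2+V/\tau}.
\end{equation}
For any rules we may take $V=M\ip{g}{\Lambda g}$, since
$|\ip{g}{\hat f^k}|\le\|\Psi^{k\top}g\|$. The choice
$g=(I+M\Lambda/\tau)^{-1}f$ proves eq.~\ref{eq:stackinf}.

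\subsection{Blind Members}

For blind rules we take $g=h$ and save a factor of $N$ in $V$.
Equation~\ref{eq:stackblind} follows from eqs.~\ref{eq:h} and~\ref{eq:dual} and
the next lemma.

\begin{lemma}
If $n\ge CdN^{1+2/d}$, then every blind rule with $\|a\|=1$ satisfies
$\E\ip{h}{\Psi a}^2\le5\eta_n\|h\|^2$.
\end{lemma}

\begin{proof}
Choose $d$ disjoint groups of $L=\lfloor n/(2d)\rfloor$ pairs. Let $\bar X_j(x)$
be the average of $X_i(x)$ over group $j$. By Lemma~\ref{lem:moment},
\[
\E\|\bar X_j(x)\|^2\le\theta:=CN/L\le N^{-2/d}/4\qquad(0\le x\le\eta_n).
\]
Put $F_j(x)=\bar X_1(x)\cdots\bar X_j(x)$, with $F_0=I$, and
$R_j=\sum_th_t\sqrt{\eta_t}\,F_j(\eta_t)z_t$. As in Lemma~\ref{lem:small}, expand
in powers of $\eta_t$. Apply eq.~\ref{eq:rot2} to each term and average over the
pairs of group $j+1$. This shows that, for $j<d$, the matrices
\[
R_j\,y(h)^\top\qquad\text{and}\qquad
R_{j+1}\,y(h)^\top+\sum_th_t^2\eta_t\,F_j(\eta_t)\bigl(I-\bar X_{j+1}(0)\bigr)
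\]
have the same conditional mean given $(G,b)$. Since $\E[aa^\top\mid\Psi]$ is a
function of $(G,b)$, their quadratic forms at $a$ have the same expectation.

By independence of the groups, $\E\|F_j(x)\|^2\le\theta^j$. Hence
$\E\|R_d\|^2\le N\theta^d\ip{h}{\Lambda h}$. Also
$\E\|I-\bar X_{j+1}(0)\|\le2$ and $\E\|y(h)\|^2=N\ip{h}{\Lambda h}$. Starting from
$R_0=y(h)$ and summing over $j$, we obtain
\[
\E(a^\top y(h))^2\le\ip{h}{\Lambda h}
\Bigl(N\theta^{d/2}+2\sum_{j=0}^{d-1}\theta^{j/2}\Bigr)\le5\eta_n\|h\|^2 .
\qedhere
\]
\end{proof}

\section{Derivation of the Scaling Laws}\label{app:laws}

Throughout this appendix $M$ is sufficiently large. The exact form
$\eta_t=t^{-\alpha}$ is used only in the first part of Lemma~\ref{lem:krylov}.
Every other estimate needs only $\eta_t\asymp t^{-\alpha}$.

\subsection{Informed Sums}

The first lemma is the standard range-finder estimate of \citet{halko2011}.

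\begin{lemma}\label{lem:range}
Let $Q$ project onto the orthogonal complement of $n$ independent features. With
probability at least $1-Ce^{-cn}$,
\[
\|Q\Lambda Q\|\le Cn^{-\alpha},\qquad \tr(Q\Lambda Q)\le Cn^{1-\alpha}.
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Use subscript $1$ for the first
$\lfloor n/2\rfloor$ modes and subscript $2$ for the others. For a unit vector
$w$, take $a=Z_1^+w_1$. Then
\[
\|Q\Lambda^{1/2}w\|\le\|\Lambda^{1/2}(w-Za)\|
\le\|\Lambda_2\|^{1/2}+\|\Lambda_2^{1/2}Z_2\|\,\|Z_1^+\| .
\]
By (F1) and (F2), this is at most $Cn^{-\alpha/2}$ with the stated probability.
For the trace, use $\tr(Q\Lambda Q)\le n\|Q\Lambda Q\|+\sum_{t>n}\eta_t$.
\end{proof}

\begin{lemma}\label{lem:omega}
For a member of width $N\ge3$, the operator $\Omega$ is diagonal and
$\Omega_{tt}\asymp\eta_tN^\alpha$, uniformly in $t$. Hence
$\Eai\asymp\cR(N^{-\alpha}/K)$ for every $K\ge1$.
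\end{lemma}

\begin{proof}
The law of $\Psi$ is invariant under sign changes of its rows, so $\bar\Pi$ is
diagonal. Put $G_{-t}=G-\eta_tz_tz_t^\top$ and $q=z_t^\top G_{-t}^{-1}z_t$. The
Sherman--Morrison formula gives $\Pi_{tt}=\eta_tq/(1+\eta_tq)$. This is concave in
$q$ and convex in $1/q$, so Jensen's inequality gives
\[
\eta_t/\E[1/q]\le\Omega_{tt}\le\eta_t\,\E q .
\]
The matrix $G_{-t}$ dominates $\eta_{2N+2}$ times a Wishart matrix with $2N+1$
degrees of freedom. Thus $\E q\le1/\eta_{2N+2}$ by (F2). By rotation invariance
and $G_{-t}\preceq G$,
\[
\E[1/q]=\E\|z_t\|^{-2}\;\E\bigl[1/(G_{-t}^{-1})_{11}\bigr]
\le\frac{\E[1/(G^{-1})_{11}]}{N-2}.
\]
Here $1/(G^{-1})_{11}$ is the squared distance from the first feature to the span
of the other $N-1$. Its mean is $\E\tr(Q\Lambda Q)\lesssim N^{1-\alpha}$ by
Lemma~\ref{lem:range}. The last claim follows from Theorem~\ref{thm:exact}.
\end{proof}

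This proves eq.~\ref{eq:law3}.

\subsection{The Remaining Lower Bounds}

\begin{lemma}\label{lem:krylov}
If $\eta_t=t^{-\alpha}$ and $n\ge Cd^C$, then
$\cK(n,d)\gtrsim n^{-2\alpha r}d^{-4r}$. If only $\eta_t\asymp t^{-\alpha}$, then
$\cK(n,d)\ge c_dn^{-2\alpha r}$ for each fixed $d$.
\end{lemma}

\begin{proof}
Let $p$ have degree at most $d$ and $p(0)=1$. Put $\beta=2r-1$ and
$\mathcal Q=\int_0^1x^\beta p(x)^2dx$. The orthonormal polynomials for this weight
are the Jacobi polynomials $\pi_j(x)=\sqrt{2j+\beta+1}\,P_j^{(\beta,0)}(1-2x)$.
They satisfy
\[
\pi_j(0)^2=(2j+\beta+1)\binom{j+\beta}{j}^2\lesssim(j+1)^{4r-1},
\]
and their suprema on $[0,1]$ grow at most polynomially in $j$
\citep[Chapters~4 and~7]{szego1975}. Expanding $p$ in this basis and using
Cauchy--Schwarz gives $\mathcal Q\gtrsim d^{-4r}$ and
$\sup_{[0,1]}p^2\le Cd^C\mathcal Q$. Markov's inequality for polynomials then
gives $\sup_{[0,1]}|(p^2)'|\le Cd^C\mathcal Q$.

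For $\gamma(t)=t^{-1-2\alpha r}p((n/t)^\alpha)^2$, it follows that
\[
\int_n^\infty\gamma=\frac{n^{-2\alpha r}\mathcal Q}{\alpha},\qquad
\Bigl|\sum_{t>n}\gamma(t)-\int_n^\infty\gamma\Bigr|\le\int_n^\infty|\gamma'|
\le Cd^Cn^{-1-2\alpha r}\mathcal Q .
\]
This proves the first claim, since rescaling the argument of $p$ preserves the
constraints.

For the second claim, take the blocks of modes $(B^jn,2B^jn]$ for $0\le j\le d$.
Choose the constant $B$ so that every eigenvalue in a block is at most half of
every eigenvalue in the preceding block. In each block, pick an eigenvalue that
minimizes $|p|$. The Lagrange coefficients that express $p(0)$ through these nodes
are at most $2^d$ in absolute value. So $|p(\eta_t)|\ge2^{-d}/(d+1)$ throughout
some block.
\end{proof}

For eq.~\ref{eq:law1}, use Theorem~\ref{thm:blind} with $d\asymp\log K$ and
$n\asymp N$. Lemma~\ref{lem:krylov} gives the first term. The second term follows
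from $\Eab\ge\Eai$ and $\cR(\kappa)\gtrsim\kappa$.

Since $\tau\aslog W^{1-\alpha}$, eq.~\ref{eq:stackinf} gives the lower bound in
eq.~\ref{eq:law4}, and hence the second term of eq.~\ref{eq:law2}. For the first
term, use eq.~\ref{eq:stackblind} with $d=\lceil\log N\rceil$. If $r\le1/2$, take
$n=\lceil CdW\rceil$, which gives $W^{-2\alpha r}$ up to logarithms. If $r>1/2$,
take $n=\lceil CdN\rceil$, which gives $N^{-2\alpha r}(N/W)^\alpha$ up to
logarithms.

When only $\eta_t\asymp t^{-\alpha}$ is assumed, fix $\delta>0$ and an integer
$d>2/\delta$. Repeat these arguments with $n=\lceil NM^\delta\rceil$ or
$n=\lceil WM^\delta\rceil$, using the second part of Lemma~\ref{lem:krylov}. This
loses a factor $M^{O(\delta)}$, and $\delta$ is arbitrary.

\subsection{An Optimal Blind Sum}

We prove the upper bound in eq.~\ref{eq:law1}. Let $m=\lfloor r\rfloor+1$ and
$n=\lfloor N/(2m)\rfloor$. Let $\kappa=Cn^{-\alpha}$ be the norm bound in
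Lemma~\ref{lem:range}, and let $0\le d\le\log M$ be an integer. With $T_{d+1}$ the
Chebyshev polynomial, put
\[
p(x)=\frac{1-T_{d+1}(1-2x/\kappa)}{2(d+1)^2x/\kappa}=\sum_{j=0}^dp_jx^j,
\qquad \kappa'=\frac{\kappa}{(d+1)^2}.
\]
At $x=\kappa\sin^2\vartheta$ this equals
$\sin^2((d+1)\vartheta)/((d+1)\sin\vartheta)^2$. Thus $p_0=1$ and
\begin{equation}\label{eq:fejer}
0\le p(x)\le\min(1,\kappa'/x)\quad\text{on }(0,\kappa],\qquad
\sum_j|p_j|\kappa^j\le T_{d+1}(3)\le6^{d+1}.
\end{equation}
The coefficient bound holds because the coefficients of $T_{d+1}(1-2x)$ alternate
in sign.

\paragraph{The rule.}
Each member runs $m$ stages, each on its own $2n$ features. In one stage, let $Q$
project onto the orthogonal complement of the first $n$ features. Let
$\chi_1,\dots,\chi_n$ be the images under $Q$ of the other $n$. Given $Q$, they
are independent Gaussian vectors with covariance $\Gamma=Q\Lambda Q$. Put $U_0=I$
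and
\[
U_j=\frac1{(n)_j}\sum_{i_1,\dots,i_j\ \text{distinct}}
\chi_{i_1}\chi_{i_1}^\top\cdots\chi_{i_j}\chi_{i_j}^\top,\qquad
S=\sum_{j=0}^dp_jU_jQ .
\]
Then $\E[U_j\mid Q]=\Gamma^j$ and $\E[S\mid Q]=Qp(\Gamma)Q$. Writing
$S_1,\dots,S_m$ for the operators of its stages, the member outputs
\[
\hat f^k=(I-S_m\cdots S_1)f/K .
\]
The range of each $I-S_i$ lies in the span of the features, so $\hat f^k$ lies in
that span. Its coefficients involve only inner products among the features and
with $f$, so the rule is blind. With $\bar S=\E S$, the risk is at most
\begin{equation}\label{eq:upper}
\|\bar S^mf\|^2+K^{-1}\E\|S_m\cdots S_1f\|^2 .
\end{equation}

Let $\mathcal G$ be the event of Lemma~\ref{lem:range}. Below, $\epsilon$ denotes
a quantity bounded by $Ce^{-cn}(C/\kappa)^{2d+2}$. Since $n\asymp M^\ell$ and
$d\le\log M$, it decays faster than every power of $M$.

\paragraph{Bias.}
By sign symmetry, $\bar S$ is diagonal. On $\mathcal G$, eq.~\ref{eq:fejer} gives
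\[
0\preceq Qp(\Gamma)Q\preceq I,\qquad
\|\Lambda^{1/2}Qp(\Gamma)Q\Lambda^{1/2}\|=\|\Gamma p(\Gamma)\|\le\kappa' .
\]
Off $\mathcal G$, we use $\|\Gamma\|\le\eta_1$ and the coefficient bound. Hence
$|\bar S_{tt}|\le\min(1,\kappa'/\eta_t)+\epsilon$. Since $m>r$, summation gives
$\|\bar S^mf\|^2\lesssim\kappa'^{\,2r}$.

\paragraph{Variance.}
Fix $g\in\cH$ and condition on $Q$. For any indices, distinct or not, Wick's
formula writes
\[
\E\ip{g}{\chi_{i_1}\chi_{i_1}^\top\cdots\chi_{i_{2j}}\chi_{i_{2j}}^\top g}
\]
as a sum of terms of the form $\ip{g}{\Gamma^{l_0}g}\prod_{\nu\ge1}\tr\Gamma^{l_\nu}$.
These terms are nonnegative. Dropping the distinctness constraint can therefore
only increase the second moment of $U_jg$, and so
\[
\E[\|U_jg\|^2\mid Q]\le\frac{\|g\|^2}{(n)_j^2}\,
\E\Bigl[\Bigl\|\sum_i\chi_i\chi_i^\top\Bigr\|^{2j}\Bigm|Q\Bigr].
\]
By (F1) and $(n)_j\ge(n/2)^j$, this is at most $(C\kappa)^{2j}\|g\|^2$ on
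$\mathcal G$, and at most $C^{2j}\|g\|^2$ everywhere. With eq.~\ref{eq:fejer}, we
obtain
\[
\E\|Sg\|^2\le C^{d+1}\E\|Qg\|^2+\epsilon\|g\|^2 .
\]
Lemma~\ref{lem:omega} gives $\E\|Qf\|^2\lesssim\cR(N^{-\alpha})$. We apply the
last display to each of the $m$ independent stages, and eq.~\ref{eq:upper} becomes
\begin{equation}
\Eab\lesssim N^{-2\alpha r}(d+1)^{-4r}+C^{d+1}\cR(N^{-\alpha})/K .
\end{equation}

If $r>1/2$ and $\ell\ge\ell^*$, take $d=0$. Both terms are then
$O(N^{-\alpha}/K)$. In every other case,
$\cR(N^{-\alpha})/K\le M^{-\delta}N^{-2\alpha r}$ for some $\delta>0$. Taking
$d=\lfloor c\log M\rfloor$ with $c$ small makes the second term negligible. This
proves eq.~\ref{eq:law1}.

\subsection{Optimal Stacks}

If $K<N$, the upper bounds in eqs.~\ref{eq:law2} and~\ref{eq:law4} follow from
those for sums. Assume that $K\ge N$, so that $W\asymp K$.

Let each of the first $\lfloor K/2\rfloor$ members output its first feature, which
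is a blind rule. Let $\hat g$ be the average output of the other members. The
stack can use $\hat g$ and then fit $f-\hat g$ by least squares on the
$\lfloor K/2\rfloor$ features, which are independent of $\hat g$. Put
$D=\diag(\min(1,K^{-\alpha}/\eta_t))$. By Lemma~\ref{lem:omega} at width
$\lfloor K/2\rfloor$, the stacked risk is at most a constant times
\begin{equation}\label{eq:stackup}
\|D^{1/2}(f-\E\hat g)\|^2+\Var(D^{1/2}\hat g).
\end{equation}
Note that $\|D\Lambda\|\le K^{-\alpha}$ and $\tr(D\Lambda)\lesssim K^{1-\alpha}$.

\paragraph{Informed members.}
Fix $w\in\cH$, and let the remaining members output $\Psi^kZ^{k\top}w/N$. Then
$\E\hat g=\Lambda^{1/2}w$, and coordinate $t$ of $\hat g$ has variance at most
$4\eta_t\|w\|^2/M$. So eq.~\ref{eq:stackup} is at most
\[
\|f-\Lambda^{1/2}w\|^2+CK^{1-\alpha}\|w\|^2/M .
\]
Minimizing over $w$ proves eq.~\ref{eq:law4}.

\paragraph{Blind members.}
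If $r\le1/2$, take $\hat g=0$. Then eq.~\ref{eq:stackup} is $O(\cR(K^{-\alpha}))$,
as required.

If $r>1/2$, let the remaining members output their least squares fits
$\Psi^ka^k=\Pi^kf$. By Lemma~\ref{lem:omega}, the first term of
eq.~\ref{eq:stackup} is at most a constant times
\[
K^{-\alpha}\sum_tt^{\alpha-1-2\alpha r}\min\bigl(1,(t/N)^{2\alpha}\bigr)
\lesssim K^{-\alpha}\bigl(N^{\alpha-2\alpha r}+N^{-1}\bigr).
\]
For the second term, note that $\Var(\Pi f)\le\E\|f-\Pi f\|^2\lesssim N^{-\alpha}$.
Lemma~\ref{lem:var} thus gives $\E\|Z_0a\|^2\lesssim1$. By (F1) and (F2), with
probability at least $1-Ce^{-cN}$ we have both $s_{\min}(Z_0)^2\ge cN$ and
$\|D^{1/2}\Psi\|^2\le CK^{1-\alpha}$. Off this event we use
$\|D^{1/2}\Pi f\|\le\|f\|$. Hence $\E\|D^{1/2}\Psi a\|^2\lesssim K^{1-\alpha}/N$,
and averaging gives $\Var(D^{1/2}\hat g)\lesssim K^{-\alpha}/N$.

The stacked risk is therefore at most a constant times
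$N^{-2\alpha r}(N/K)^\alpha+K^{1-\alpha}/M$. This proves eq.~\ref{eq:law2} and
completes the proof of Theorem~\ref{thm:laws}. \qed

\end{document}
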